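# Optimal subsampling exponents for learning generic degree-balanced multi-layer block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling nodes and layers accelerates community detection in multi-layer networks, but how large must the subsample be? We study this question for the multi-layer degree-corrected stochastic block model on $n$ nodes. We assume fixed numbers of communities and layers, positive connectivity matrices, bounded degree parameters, and bounded expected degrees that do not depend on the community. The answer is an exponent $\gamma\in(1/2,1]$ determined by the $L^p$ joint spectral radius of the layers' transition matrices, which need not commute. For $\beta<\gamma$, no adaptive procedure reading $n^\beta$ adjacency columns can distinguish the network from one without communities. For $\gamma<\beta<1$, one algorithm, given none of the unknown parameters, does so. Under a generic condition that no communities can be merged, the same algorithm consistently estimates the number of communities, their proportions and every connectivity matrix. No rank condition is needed, and directions below the Kesten–Stigum bound are learned as well. Thus, when $\gamma<1$, learning a generic model has the same exponent as detecting that it has communities at all.

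**Keywords:** multi-layer networks; subsampling; number of communities; joint spectral radius; query complexity

## 1. Introduction

A multi-layer network records several kinds of ties on one set of nodes. When the layers share their communities, pooling them can reveal structure that no layer shows alone. This has been established for the sum of the adjacency matrices [2] and for the debiased sum of their squares [3]. Limits that apply to all methods are studied in [4, 5]. In these works the entire network is observed.

Qing [1] analyzed both aggregates under the multi-layer degree-corrected stochastic block model (MLDCSBM) and, following [6], accelerated them by reading only some columns of some layers. Two problems left open there are to determine how large the subsample has to be, and to estimate the number of communities $K$ with a guarantee. We treat them as one question: *how many columns must any procedure read in order to learn $K$ and the rest of the model?* We consider networks of bounded expected degree.

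The closest earlier work concerns sublinear algorithms for a single graph. Collisions between random walks have been used to test expansion [7] and clusterability [8, 9], and to build clustering oracles [10]. For a noisy parity problem with noise $\varepsilon$, Chiplunkar et al. [9] proved an adaptive lower bound of $n^{1/2+\Omega(\varepsilon)}$ queries, which matches the algorithms up to the constant multiplying $\varepsilon$. Adaptive sampling for recovering all labels is studied in [11, 12]. At bounded degree, the standard tools for estimating a block model are cycle counts [13] and the non-backtracking spectrum [14]. They use the whole graph and reveal the eigenvalues above the Kesten–Stigum bound.

Our contributions, all for the degree-balanced model of Section 2, are the following.

- We prove that $n^\beta$ adaptively chosen columns carry asymptotically no evidence of communities when $\beta$ is below an explicit exponent $\gamma$. This holds for every fixed number of communities and layers, with unlimited computation.
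- For $\gamma<\beta<1$ we give a matching algorithm, which finds from the data the order in which to visit the layers. If no communities can be merged, it consistently estimates $K$, the community proportions and all connectivity matrices.
- We show that $\gamma$ depends on how the layers are aligned, and not only on their spectra. We also show that adaptivity is essential, since a subsample fixed in advance needs order $n$ nodes.

Several ingredients are borrowed. The $L^p$ joint spectral radius is classical [15]. The algorithm combines collision counting [7], the sum of squares [3], the Kesten–Stigum martingale [16] and spectral identification of hidden Markov trees [17, 18]. The lower bound starts from a Fourier expansion, as does [9]. It uses self-normalization [19] and a path count in the spirit of the bounds for small subgraphs of expanders in [20, 21]. Its main new tool is a pathwise bound on all Fourier components of the likelihood that remains valid under adaptive sampling.

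Section 2 sets up the model, Section 3 gives the algorithm, Section 4 states the results and Section 5 concludes. The proofs are in Appendix A.

*Notation.* We write $[m]=\{1,\dots,m\}$, and "whp" means with probability tending to one. Positive constants $c,C$ may depend on all fixed parameters and may change from line to line. The notation $\tilde O$ hides powers of $\log n$. Inequalities are asserted for large $n$.

## 2. The sparse MLDCSBM and its subsampling exponent

Fix $K$, $L$, a positive probability vector $\pi$ on $[K]$, and symmetric $K\times K$ matrices $B_1,\dots,B_L$ with positive entries. The labels $\ell_i$ are i.i.d. with law $\pi$. Independently, the degree parameters $\theta_i$ are i.i.d. from a fixed law on $(0,\theta_{\max}]$, normalized by $\mathbb E\theta^2=1$. Given these, the entries

$$A_l(i,j)=A_l(j,i)\sim\mathrm{Bernoulli}\big(\theta_i\theta_jB_l(\ell_i,\ell_j)/n\big),\qquad i<j,\quad l\in[L],$$

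are independent, and there are no loops. We impose the usual condition that degrees do not reveal labels.

**Assumption 1 (degree balance).** For each $l$, the sum $d_l=\sum_k\pi_kB_l(j,k)$ does not depend on $j$.

Let $\mathbb P_1$ denote this model. Let $\mathbb P_0$ be the one-community model with the same $d_l$ and the same law of $\theta$.

A *query* $(a,l)$ returns column $a$ of $A_l$, that is, the neighbors of $a$ in layer $l$. A *sampler* chooses queries, possibly at random and depending on earlier answers. Its *transcript* consists of its random bits, queries and answers.

Give $\mathbb R^K$ the inner product $\langle f,g\rangle=\sum_k\pi_kf(k)g(k)$, and let $H=\mathbf 1^\perp$. The transition operator

$$T_lf(j)=d_l^{-1}\sum_k\pi_kB_l(j,k)f(k)$$

is self-adjoint and fixes $\mathbf 1$. Operator norms are always taken on $H$. Since $B_l$ has positive entries, we can fix $\bar\lambda\in(0,1)$ with $\|T_l\|\le\bar\lambda$ for all $l$.

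Let $\phi(k)=\mathbf 1_{\{k\}}/\pi_k-\mathbf 1\in H$. Then $\langle\phi(k),f\rangle=f(k)$ for $f\in H$, and

$$t_l(j,k):=B_l(j,k)/d_l-1=\langle\phi(j),T_l\phi(k)\rangle .$$

For a word $w=l_1\cdots l_k$, put $d_w=\prod_i d_{l_i}$ and $T_w=T_{l_k}\cdots T_{l_1}$. Define

$$\varrho(p)=\lim_{k\to\infty}\Big(\sum_{|w|=k}d_w\|T_w\|^p\Big)^{1/k},\qquad p_*=\inf\{p\ge4:\varrho(p)<1\},\qquad \gamma=\frac12+\frac1{p_*-2}.$$

The number $\varrho(p)^{1/p}$ is a weighted $L^p$ joint spectral radius. Note that $2\gamma(1-2/p_*)=1$.

**Lemma 1.** *The limit exists and $p_*<\infty$. We have $\varrho(p)<1$ for $p>p_*$ and $\varrho(p)>1$ for $4\le p<p_*$. Moreover, $\gamma<1$ if and only if $\varrho(4)>1$, and $\varrho(4)$ is the spectral radius of $\sum_ld_lT_l^{\otimes4}$ on $H^{\otimes4}$.*

The next condition is used only for estimation.

**Assumption 2 (no merging).** There is no partition of $[K]$ into at least two and fewer than $K$ classes such that every $T_l$ preserves the space of functions constant on the classes.

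This always holds for $K=2$. For larger $K$, each partition asks that a given proper nonzero subspace of $H$ be invariant. So for every $\pi$ and $L$, Assumption 2 excludes only a null set of the matrices satisfying Assumption 1.

## 3. Algorithms

The only input besides $n$ and $L$ is a budget exponent $\beta\in(1/2,1)$. Put

$$\chi=e^{\sqrt{\log n}},\quad J=\lceil\log n\rceil,\quad Q=\lfloor n^\beta/\chi\rfloor,\quad n_0=\lfloor n/\chi\rfloor,\quad \nu=n_0Q^2/n^2 .$$

Reserve three fixed disjoint sets: a set $\mathcal X$ of $n_0$ *witnesses*, and two *control sets* $I_1,I_2$ of $Q$ nodes each. The other nodes form the *pool*.

### 3.1. Snowball subsampling along words

A *draw* removes the pool node of smallest index. A *step from $S$ in layer $l$* queries the layer-$l$ columns of $S$ and removes from the pool the set $S^+$ of pool nodes adjacent to $S$ in that layer.

A *design* is a nonempty set $\mathcal W_0$ of words of a common positive length. Let $\mathcal W$ consist of the words formed by a member of $\mathcal W_0$ followed by the reversal of a member of $\mathcal W_0$. Put

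$$D=\sum_{w\in\mathcal W}d_w,\qquad R=\sum_{w\in\mathcal W}d_wT_w=R_0^*R_0,\qquad\text{where } R_0=\sum_{w\in\mathcal W_0}d_wT_w .$$

A *snowball* of depth $t_*$ from a node $v$ starts with $S_0=\{v\}$. Given $S_t$, it makes successive steps along the prefix tree of $\mathcal W$, and takes $S_{t+1}$ to be the union of the sets reached at the leaves. Its *final set* is $S_{t_*}$.

**Lemma 2.** *If $4<p<p_*$, some design has $D\ge4$ and $\|R\|\ge D^{1-1/p}$.*

### 3.2. Scores from the sum of squared adjacency matrices

For disjoint sets $S,S'$ outside $\mathcal X$, let

$$N(S,S')=\sum_l\sum_{a\in S,\ b\in S'}\ \sum_{x\in\mathcal X}A_l(a,x)A_l(x,b).$$

This is a block sum of $\sum_lA_l^2$ with the middle node restricted to $\mathcal X$. It needs only the columns of $S\cup S'$. The *score*

$$Y(S,S')=\frac1\nu\Big[N(S,S')-\frac{N(S,I_2)\,N(I_1,S')}{N(I_1,I_2)}\Big]$$

removes the effect of degrees. We set $Y=0$ if either set has more than $Q\log n$ nodes.

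The intuition for $\gamma$ is as follows. With the design of Lemma 2, a final set of size $Q$ has a label bias of about $Q^{-1/p}$. A score then has signal $Q^{-2/p}$ and noise about $\sqrt n/Q$. These balance at $Q=n^{1/2+1/(p-2)}$.

### 3.3. Estimation of the number of communities and the connectivity matrices

A *marked tree* $\tau$ is a finite rooted tree whose edges carry layers and in which $j(\tau)$ non-root leaves are marked. Propagate labels from its root, using the Markov kernel $T_l$ on an edge of layer $l$. For $f\in H$, define

$$g_\tau(k)=\mathbb E\Big[\prod_{v\text{ marked}}f(\ell_v)\ \Big|\ \ell_{\rm root}=k\Big],\qquad\Psi(\tau)=\langle g_\tau,\mathbf 1\rangle .$$

Gluing two roots multiplies the functions $g_\tau$, and adding an edge above the root applies $T_l$. The following *ideal procedure* can therefore be carried out from the numbers $\Psi(\tau)$ and $d_l$ alone.

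1. Choose $l$ maximizing $\|T_lf\|$, and rescale $f$ to make this norm one. Put $g_1=\mathbf 1$ and $g_2=T_lf$.
2. Given $g_1,\dots,g_j$, find among the functions $g_ig_{i'}$ and $T_lg_i$ the one farthest from their span. If its squared distance is below $J^{-1/4}$, set $\hat K=j$. Otherwise append it and repeat.
3. Let $h=\sum_iz_ig_i$ with independent standard normal $z_i$. Find the unit eigenvectors $e_k$ of multiplication by $h$ on the span, with signs chosen so that $\langle e_k,\mathbf 1\rangle\ge0$. Return
$$\hat\pi_k=\langle e_k,\mathbf 1\rangle^2,\qquad \hat B_l(j,k)=d_l\langle e_j,T_le_k\rangle/\sqrt{\hat\pi_j\hat\pi_k}.$$

**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose the possibly random $f\in H$ satisfies $\|f\|\le C$ and $\max_l\|T_lf\|\ge c$ whp. Run the ideal procedure with consistent estimates of the $d_l$ and with numbers $\hat\Psi(\tau)$ satisfying*

$$\hat\Psi(\tau)=a^{j(\tau)}\big(\Psi(\tau)+O_P(J^{-1/2})\big)$$

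*for each fixed $\tau$, where $a>0$ is any common random scale. Then $\hat K=K$ whp, and $(\hat\pi,\hat B_1,\dots,\hat B_L)$ is consistent up to a common permutation of labels. Whp only trees in a fixed finite family are used.*

To estimate $\Psi(\tau)$, we perform *trials*. A trial first draws a node for the root. Working downwards, it makes a step from each assigned node in each layer needed by its children. It assigns to those children the distinct nodes of smallest index that were found, and it fails if there are too few. If it succeeds, it grows a snowball from each marked leaf $v$, with final set $S(v)$.

Fix enumerations of the designs and of the marked trees.

**Algorithm 1 (snowball subsampling with sums of squares).**

1. Set $\hat K=1$. Compute $\hat d_l=\sum_i\deg_l(i)(\deg_l(i)-1)\big/\sum_i\deg_l(i)$, where $i\le\sqrt n$ and $\deg_l$ is the degree in layer $l$.
2. Go through the first $J$ designs, skipping those whose plug-in estimate $\hat D$ is below 2. For each remaining design:
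   - reset the pool and put $t_*=\lfloor\log Q/\log\hat D\rfloor$;
   - grow $2J$ snowballs from drawn nodes, one after another, and score their final sets in $J$ consecutive pairs;
   - if the largest $|Y|$ is at least $\chi\nu^{-1/2}$, *accept* the design, set $\hat K=2$, call the first set of that pair $S_{\rm ref}$, and go to step 3.

   If no design is accepted, stop.
3. Keeping the design and the pool, perform $J$ trials for each marked tree in order, as far as step 4 requires. Let $\hat\Psi(\tau)$ be the average of $\prod_{v\text{ marked}}Y(S(v),S_{\rm ref})$ over the successful trials.
4. Run the ideal procedure with $\hat\Psi$ and $\hat d_l$.

If a query would exceed the budget $n^\beta$, or if a quantity is undefined, the algorithm stops and returns the current $\hat K$.

## 4. Consistency results and lower bounds

### 4.1. Consistency results for Algorithm 1

**Theorem 1.** *Fix $\beta\in(1/2,1)$. Algorithm 1 makes at most $n^\beta$ queries, and the following hold under Assumption 1.*

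*(a) If $K=1$, then $\hat K=1$ whp.*

*(b) If $\gamma<\beta$, then $\hat K\ge2$ whp.*

*(c) If $\gamma<\beta$ and Assumption 2 holds, then $\hat K=K$ whp. Moreover, $(\hat\pi,\hat B_1,\dots,\hat B_L)$ converges in probability to $(\pi,B_1,\dots,B_L)$, up to a common permutation of labels.*

**Remark 1.** The guarantees in [1] assume that $\sum_lB_l$ or $\sum_lB_l^2$ has rank $K$. Theorem 1 assumes neither. It also allows eigenvalues $\lambda$ of $T_l$ with $d_l\lambda^2<1$. One visible direction is enough, because products and transitions generate all the others.

### 4.2. Lower bounds on the subsample size

**Theorem 2.** *Let Assumption 1 hold and let $\beta<\gamma$. For any sampler making at most $n^\beta$ queries, the total variation distance between the laws of its transcript under $\mathbb P_1$ and $\mathbb P_0$ tends to zero.*

**Theorem 3.** *Under Assumption 1, the same conclusion holds if all layers are read at a set of $o(n)$ nodes chosen independently of the network.*

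Theorem 3 covers the uniform subsampling of [1] in the bounded-degree regime. Theorems 1 and 2 together give the exact exponent.

**Corollary 1.** *Let $K\ge2$ and let Assumptions 1 and 2 hold. Consider estimators of $K$ that are consistent under both $\mathbb P_1$ and $\mathbb P_0$. If $\varrho(4)>1$, the infimum of the $\beta$ for which such an estimator exists with $n^\beta$ queries is $\gamma$. Every larger exponent also suffices to estimate $\pi$ and all $B_l$. If $\varrho(4)\le1$, no $\beta<1$ suffices.*

### 4.3. Comparison between one layer and several

For $K=2$, each $T_l$ acts on $H$ as a number $\lambda_l$, and $\varrho(p)=\sum_ld_l|\lambda_l|^p$. Take equal proportions and two layers with $d_l=1$ and $\lambda_1=-\lambda_2=0.9$. Each layer is below the Kesten–Stigum bound, and $B_1+B_2$ is constant. Nevertheless $p_*\approx6.58$, so the model can be learned from $n^{0.72}$ columns.

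For $K\ge3$, the spectra of the layers do not determine $\gamma$. Take $K=3$, uniform $\pi$, $d_1=d_2=12$, and $T_l=\frac12\langle u_l,\cdot\rangle u_l$ on $H$, where $u_1,u_2$ are unit vectors at angle $\vartheta$. Each change of layer multiplies $\|T_w\|$ by $|\cos\vartheta|$, so

$$\varrho(p)=12\cdot2^{-p}\,(1+|\cos\vartheta|^p).$$

Either layer alone needs $n^{1-o(1)}$ queries. The pair has $\gamma<1$ exactly when $\cos^4\vartheta>1/3$.

## 5. Conclusion

For the sparse degree-balanced MLDCSBM, a subsample with exponent below $\gamma$ gives no evidence of communities. For exponents between $\gamma$ and one, a generic model can be learned in full. The results are asymptotic, and the constants in Algorithm 1 were chosen for the proofs and not tuned on data. We have not determined the factor $n^{o(1)}$ at the threshold, or the exponent for estimating $K$ when Assumption 2 fails. We also give no algorithm for the case $\gamma=1$.

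## Appendix A. Proofs

### A.1. Proof of Lemma 1

The sums defining $\varrho$ are submultiplicative in $k$, so the limit exists. The bound $\varrho(p+h)\le\bar\lambda^h\varrho(p)$ gives $p_*<\infty$ and both strict inequalities. It also gives $p_*=4$ when $\varrho(4)\le1$. Hölder's inequality gives $\varrho(4)^{1+h}\le\varrho(3)^h\varrho(4+h)$, so $\varrho(4)>1$ implies $p_*>4$.

Let $\mathcal T=\sum_ld_lT_l^{\otimes4}$, and let $\iota=\sum_iu_i\otimes u_i$ for an orthonormal basis $(u_i)$ of $H$. Then

$$\|\mathcal T^k\|\le\sum_{|w|=k}d_w\|T_w\|^4\le\sum_{|w|=k}d_w\|T_w\|_F^4=\langle\iota^{\otimes2},\mathcal T^k\iota^{\otimes2}\rangle\le K^2\|\mathcal T^k\| .$$

Taking $k$th roots finishes the proof. ∎

### A.2. Proof of Lemma 2

Write the $T_w$ in an orthonormal basis of $H$. Group the words of length $k$ with $T_w\ne0$ by the position and sign of an entry of largest modulus, and by the interval $(2^{-j-1},2^{-j}]$ containing that modulus. For a group, let $D_0$ be the sum of its $d_w$.

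Fix $p'\in(p,p_*)$. If every group, for every $k$, had $D_0<2^{(j+1)p}$, then

$$\sum_{|w|=k}d_w\|T_w\|^{p'}\le C\sum_{j\ge0}2^{j(p-p')}$$

would be bounded in $k$. This contradicts $\varrho(p')>1$. So some group has $D_0\ge2^{(j+1)p}$. Taking it as $\mathcal W_0$ gives $\|R_0\|\ge D_02^{-j-1}\ge D_0^{1-1/p}$. Finally, $D=D_0^2$ and $\|R\|=\|R_0\|^2$. ∎

### A.3. Proof of Lemma 3

The first step removes $a$ and multiplies $f$ by a factor that is bounded above and below whp. Thus $g_1,g_2$ are bounded and their Gram matrix is at least $cI$.

Suppose the same is true of $g_1,\dots,g_j$. The squared distances in the second step are then estimated with error $O_P(J^{-1/2})$. If $j=K$, they all vanish, and the procedure stops whp.

Let $j<K$. A subspace of $\mathbb R^K$ that contains $\mathbf 1$ and is closed under products is the space of functions constant on the classes of a partition. By Assumption 2, one of the candidates therefore lies outside the span. The tuples $(\mathbf 1,g_2,\dots,g_j)$ obeying our bounds form a compact set, so the largest squared distance is at least a constant $c'>0$. Whp the procedure appends a function at squared distance at least $c'/2$. The bounds then hold for $j+1$, with new constants. This proves $\hat K=K$ whp and bounds the size of the trees used.

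Multiplication by $h$ has eigenvalues $h(k)$ and unit eigenvectors $e_k=\mathbf 1_{\{k\}}/\sqrt{\pi_k}$. For these vectors the formulas of the third step are exact. Given the $g_i$, the differences $h(j)-h(k)$ are normal with variances bounded below, so the eigenvalue gaps are bounded below in probability. The matrices with entries $\langle g_i,g_j\rangle$, $\langle g_i,hg_j\rangle$ and $\langle g_i,T_lg_j\rangle$ are estimated consistently. Continuity of simple eigenvectors completes the proof. ∎

### A.4. Proof of Theorem 1

The variables $\deg_l(i)$ and $\deg_l(i)(\deg_l(i)-1)$ have means $d_l(\mathbb E\theta)^2+O(1/n)$ and $d_l^2(\mathbb E\theta)^2+O(1/n)$. Their variances are bounded, and their covariances between different nodes are $O(1/n)$. Hence $\hat d_l=d_l+O_P(n^{-1/4})$. So whp a fixed design is either skipped, or has $D>1$ and $t_*$ among three deterministic values, each satisfying $D^{t_*}\asymp Q$.

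Since the pool is reset, the exploration for a given design and depth is a function of the network alone. Call it a *run*. We analyze runs separately and use a union bound. In each run we include the trials for a fixed finite initial list of trees, long enough for Lemma 3, whether or not the design is accepted. A run then has $O(J)$ snowballs, and its draws and steps do not depend on the witnesses or controls.

Call $(\ell_i,\theta_i)$ the *type* of node $i$. Let $\mathcal G$ record the sets removed so far and their types. Put

$$\Theta(S)=\sum_{a\in S}\theta_a,\qquad m(S)=\sum_{a\in S}\theta_a\phi(\ell_a),\qquad r=\max\{\|R\|,D^{2/3}\}\le D .$$

For a snowball, let $\zeta=m(S_{t_*})/r^{t_*}$. Let $\Pi$ be the projection onto the top eigenspace of $R$ in $H$.

An *ideal draw* gives a type from the prior. An *ideal step* gives a Poisson process of types whose intensity relative to the prior is $d_l\theta\,[\Theta(S)+(T_lm(S))(\ell)]$.

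**Lemma 4.** *A run can be modified on an event of probability $o(1)$ so that the following hold, conditionally on $\mathcal G$ at the start of each operation.*

*(a) The types produced by a draw, or by a step from a single node, are within total variation distance $O(1/\chi)$ of the ideal ones.*

*(b) A snowball removes $O(Q)$ nodes in expectation, and $\mathbb E|S_{t_*}|^2=O(Q^2)$ and $\mathbb E\|\zeta\|^2=O(1)$.*

*(c) If $r=\|R\|$, a snowball from $v$ satisfies $\mathbb E\zeta=\theta_v\Pi\phi(\ell_v)+\tilde O(1/\chi)$ and $\mathbb E\|\zeta-\Pi\zeta\|^2=\tilde O(1/\chi^2)$.*

*Proof.* Call a state *regular* if at most $n/\chi$ nodes have been removed and the sum of $\|m(S)\|$ over earlier steps is at most $\chi r^{t_*}$. From the first irregular state on, replace all draws and steps by ideal ones, using artificial nodes.

No node makes two steps in the same layer. Hence, given $\mathcal G$, the types in the pool are i.i.d. Their density relative to the prior is proportional to the product, over earlier steps $(S,l)$, of

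$$\prod_{a\in S}\Big(1-\frac{\theta_a\theta B_l(\ell_a,\ell)}n\Big)=\exp\Big\{-\frac{d_l\theta}n\big[\Theta(S)+(T_lm(S))(\ell)\big]+O\Big(\frac{|S|}{n^2}\Big)\Big\}.$$

In a regular state, this density is $\psi(\theta)(1+O(\epsilon))$, where $\psi=1+O(1/\chi)$ and $\epsilon=\chi r^{t_*}/n\le1/\chi$. The pool has $n(1-O(1/\chi))$ nodes.

In the next step, pool nodes join $S^+$ independently. For $|S|=1$, Poisson approximation gives (a), and the claim for draws is immediate. In general, a node of type $(\ell,\theta)$ joins with probability

$$1-e^{-d_l\theta\Theta(S)/n}+\frac{d_l\theta}n(T_lm(S))(\ell)+O\Big(\frac{\|m(S)\|}{n\chi}+\frac{|S|}{n^2}\Big).$$

By a union bound, this probability is also at most $1/n$ times the ideal intensity. Under the prior, $\mathbb E\phi(\ell)=0$ and $\mathbb E[f(\ell)\phi(\ell)]=f$ for $f\in H$. Therefore

$$\mathbb E[m(S^+)\mid\mathcal G]=d_lT_lm(S)+O\big(\|m(S)\|/\chi+\epsilon|S|\big),\qquad \mathbb E[\Theta(S^+)\mid\mathcal G]\le(1+C/\chi)\,d_l\Theta(S).\tag{1}$$

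The conditional mean of $|S^+|$ is $O(\Theta(S))$. So are the conditional variances of $|S^+|$, $\Theta(S^+)$ and $m(S^+)$. Ideal steps satisfy all these relations too.

Write $\|\cdot\|_2$ for the $L^2$ norm given the start of the snowball, and recall that $t_*\asymp\log n$. Iterating along the prefix tree gives $\mathbb E\Theta(S_t)\le CD^t$, and then

$$\|\Theta(S_{t+1})\|_2\le(1+C/\chi)D\|\Theta(S_t)\|_2+CD^{t/2}.$$

So every set met between $S_t$ and $S_{t+1}$ has size $O(D^t)$ in $L^2$.

Since $\epsilon D^t\le r^t/\chi$ for $t\le t_*$, iterating (1) shows that $m_t=m(S_t)$ satisfies

$$m_{t+1}=Rm_t+\xi_t+e_t,\qquad\mathbb E\xi_t=0,\quad\|\xi_t\|_2\le CD^{t/2},\quad\|e_t\|_2\le C(\|m_t\|_2+r^t)/\chi .$$

As $r\ge D^{2/3}$, it follows that $\|m_t\|_2\le Cr^t$. The same bound holds for the intermediate sets. This proves (b).

Unrolling the recursion gives

$$\zeta=(R/r)^{t_*}m_0+\sum_{t<t_*}(R/r)^{t_*-1-t}\,r^{-t-1}(\xi_t+e_t).$$

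The terms $e_t$ contribute $\tilde O(1/\chi)$ in $L^2$. If $r=\|R\|$, then $\|(R/r)^j-\Pi\|\le e^{-cj}$, because $R$ is positive semidefinite. Together with $r^{-t}\|\xi_t\|_2\le CD^{-t/6}$, this gives (c).

Finally, the two quantities that define regularity have expectations $O(JQ)$ and $O(Jr^{t_*})$ in the modified run. By Markov's inequality, whp no modification occurs. ∎

By (b), whp a run uses $o(n^\beta)$ queries, all its final sets have at most $Q\log n$ nodes, and all its snowballs have $\|\zeta\|\le\log n$. Put

$$G=\sum_ld_l^2T_l^2,\qquad\sigma=r^{2t_*}/Q^2 .$$

**Lemma 5.** *Whp, all pairs of distinct snowballs in a run satisfy $Y=\sigma\langle\zeta,G\zeta'\rangle+\tilde O(\nu^{-1/2})$. If $K=1$, then whp $Y=\tilde O(\nu^{-1/2})$ for every score computed in step 2.*

*Proof.* Condition on the exploration and on all types outside $\mathcal X$. For disjoint sets $S,S'$, the count $N(S,S')$ is a sum of $n_0$ i.i.d. terms, one for each witness. Its mean is

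$$\frac{n_0}{n^2}\Big[\Theta(S)\Theta(S')\sum_ld_l^2+\langle m(S),Gm(S')\rangle\Big],$$

and its variance is at most $Cn_0|S||S'|/n^2$. For sets of at most $Q\log n$ nodes, Chebyshev's inequality puts $N/\nu$ within $\tilde O(\nu^{-1/2})$ of its mean, except with probability $O(\log^{-4}n)$. This bound is uniform in the design, and $O(J^2)$ pairs are involved.

Whp $\Theta(I_i)\ge cQ$ and $\|m(I_i)\|/Q=\tilde O(Q^{-1/2})=\tilde O(\nu^{-1/2})$. Also $\nu=n^{2\beta-1-o(1)}$. Substituting into the definition of $Y$ cancels the terms in $\Theta$ and leaves the stated expression. For $K=1$ we have $m=0$. ∎

Part (a) of the theorem follows at once. For (b) and (c) we distinguish two kinds of run.

If $\sigma<\chi^{1/2}\nu^{-1/2}$, Lemma 5 shows that whp the design is not accepted.

Now let $\sigma\ge\chi^{1/2}\nu^{-1/2}$. Then $r=\|R\|$, since otherwise $\sigma=O(Q^{-2/3})$ while $\nu\le Q$. The form $\langle\cdot,G\,\cdot\rangle$ is positive definite on the range of $\Pi$, because $T_lf=0$ for all $l$ forces $Rf=0$.

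Consider a snowball from a drawn node, and a unit vector $u$ in the range of $\Pi$ that is determined by the past. Lemma 4 gives $\mathbb E|\langle\zeta,u\rangle|\ge c$ and a bounded second moment. By the Paley–Zygmund inequality, $|\langle\zeta,u\rangle|\ge c$ with conditional probability at least $c$. Apply this to the first snowball of a pair with a fixed $u$, and then to the second with $u$ proportional to $\Pi G\Pi\zeta$. Each pair has conditional probability at least $c$ of satisfying $|\langle\Pi\zeta,G\Pi\zeta'\rangle|\ge c$.

Whp all snowballs have $\|\zeta-\Pi\zeta\|=\tilde O(1/\chi)$. Hence whp

$$\max|Y|\ge c\sigma\qquad\text{and}\qquad\|\zeta_{\rm ref}\|\ge c/\log n .\tag{2}$$

Put $g=G\zeta_{\rm ref}/\|\zeta_{\rm ref}\|$, $a=\sigma\|\zeta_{\rm ref}\|$ and $f=\Pi g/\mathbb E\theta$. By (2), the unit vector $\zeta_{\rm ref}/\|\zeta_{\rm ref}\|$ is within $o(1)$ of the range of $\Pi$. So $c\le\|f\|\le C$ and $\max_l\|T_lf\|\ge c$. Lemma 5 gives

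$$Y(S(v),S_{\rm ref})=a\big(\langle\zeta_v,g\rangle+\tilde O(\chi^{-1/2})\big).\tag{3}$$

In an ideal step from a single node, the number of nodes found does not depend on labels. Their labels follow $T_l$. Their degree parameters are independent of the labels and size-biased, with mean $1/\mathbb E\theta$. So an ideal trial for $\tau$ succeeds with some probability $c_\tau>0$, independently of all labels and of the degree parameters at the leaves.

Apply Lemma 4 successively to the operations of a trial. Given the past, the trial succeeds with probability $c_\tau+O(1/\chi)$, and

$$\mathbb E\Big[\mathbf 1_{\rm success}\bigotimes_{v\text{ marked}}\zeta_v\Big]=c_\tau\,\mathbb E\bigotimes_{v\text{ marked}}\frac{\Pi\phi(\ell_v)}{\mathbb E\theta}+\tilde O(1/\chi).$$

On the right, the labels follow the Markov process on $\tau$ with root law $\pi$. The tensor on the left has bounded conditional second moment. Chebyshev's inequality for martingales shows that its average over $J$ trials, and the fraction of successes, are within $O_P(J^{-1/2})$ of their limits.

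Contract each tensor factor with the bounded vector $g$ and use (3). This gives $\hat\Psi(\tau)=a^{j(\tau)}(\Psi(\tau)+O_P(J^{-1/2}))$. So under Assumption 2, Lemma 3 applies to every run of the second kind.

It remains to see that some design is accepted. Since $\gamma<\beta<1$, we can choose $p\in(4,p_*)$ with $\beta(1-2/p)>1/2$. The design of Lemma 2 has

$$\sigma\nu^{1/2}\ge n^{\beta(1-2/p)-1/2-o(1)}.$$

By (2), whp it is accepted if it is reached. Only finitely many designs precede it. A union bound over their runs proves (b) and (c). ∎

### A.5. Proof of Theorem 2

Choose $s>p_*/2$ with $\beta(1-1/s)<1/2$. Then $s>2$ and $\varrho(2s)<1$. Fix the sampler's random bits, reveal all $\theta_i$ to it, and condition on them. We may assume $n^{-1}\sum_i\theta_i^2=1+o(1)$. Probabilities are under $\mathbb P_0$ unless stated otherwise.

**The exploration.** A *slot* is a pair of nodes together with a layer. Its entry $A_e$ is Bernoulli with mean $p_e=d_l\theta_a\theta_b/n$, independently of the other slots. We answer a query $(a,l)$ by revealing its unrevealed slots $e=(a,b,l)$ one at a time. Time counts revealed slots.

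A node is *discovered* once it has been queried or lies on a revealed edge. A revealed slot is one of three kinds:

- *void*, if $A_e=0$;
- a *forest edge*, if $A_e=1$ and $b$ was undiscovered, in which case $b$ becomes a child of $a$;
- a *collision*, if $A_e=1$ and $b$ was already discovered.

The discovered nodes, forest edges and collisions form the *explored graph*. It may have parallel edges, which count as cycles. For a subgraph $F$, let $|F|$ be its number of edges.

**Weights.** Choose $k$, and then a small $\eta>0$, so that the operators

$$\Gamma_w=(T_wT_w^*+\eta\bar\lambda^{2|w|}I)/(1+\eta)$$

on $H$ satisfy $\sum_{|w|=k}d_w\|\Gamma_w\|^s=z^{-k}$ for some $z>1$.

Suppose a node $a$ has depth congruent to $i\in\{0,\dots,k-1\}$ modulo $k$. Let $w(a)$ be the word on the last $i$ forest edges leading to $a$, and let $\Sigma_a=\Gamma_{w(a)}/\|\Gamma_{w(a)}\|$. Undiscovered nodes have $\Sigma_a=I$.

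A forest edge $e=(a,b,l)$ has weight $\mu_e=\|\Gamma_{w(a)l}\|/\|\Gamma_{w(a)}\|$. A collision has weight $\mu_e=\bar\lambda^2$. Since $T_l\Gamma_wT_l\preceq\Gamma_{wl}$, we have

$$cI\preceq\Sigma_a\preceq I,\qquad c\le\mu_e\le\bar\lambda^2,\qquad T_l\Sigma_aT_l\preceq\mu_e\Sigma_b\ \text{ on forest edges}.\tag{4}$$

Fix $\alpha>0$ with $e^{(2s+3)\alpha}<z$ and $e^{(2s+2)\alpha}\bar\lambda^{2s}\le1$. Put

$$\hat\mu_e=e^{2\alpha}\mu_e\le1,\qquad\omega_e=e^\alpha\hat\mu_e^{\,s}\le e^{-\alpha}.$$

These weights extend to subgraphs by multiplication. Paths below are oriented and self-avoiding, and may have length zero.

We need three lemmas. The first describes the explored graph. The second bounds the likelihood ratio by a combinatorial quantity, and the third estimates that quantity.

**Lemma 6.** *Put $n_1=2n^\beta\log n$. There is $\Lambda=(\log n)^C$ such that whp the final explored graph has the following properties.*

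*(a) It has at most $n_1$ nodes.*

*(b) Every connected subgraph $F$ has at most $C(1+|F|/\sqrt{\log n})$ collisions.*

*(c) For every node $a$, the paths $P$ from $a$ satisfy $\sum_P\omega(P)\le\Lambda$. Over all paths, $\sum_P\omega(P)^{1/2}\le n_1\Lambda$.*

*(d) The sum of $\omega$ over all cycles is at most $n^{-c}$.*

*Proof.* (a) Whp all total degrees in the network are at most $\log n$, and this gives (a).

(b) Let $r_0=\lceil\sqrt{\log n}\rceil$. Every collision has *level at least 1*. A collision has *level at least $i+1$* if, just before it is revealed, one of its ends is within distance $r_0$ of a collision of level at least $i$.

Let $N_i$ count the collisions of level at least $i$ revealed while all explored degrees are at most $\log n$. Over that period, at most $2(\log n)^{r_0+1}N_i$ nodes come within distance $r_0$ of such collisions. Each has at most $Ln_1$ slots to discovered nodes. Summing conditional probabilities gives

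$$\mathbb EN_1\le Cn_1^2/n,\qquad\mathbb EN_{i+1}\le n^{\beta-1+o(1)}\,\mathbb EN_i .$$

So $N_{i_0}=0$ whp for some constant $i_0$.

We claim that a connected subgraph with at most $r_0$ edges and at least $2^i-1$ collisions contains a collision of level at least $i$. Let $e$ be its last collision. Delete the edges revealed after $e$, in reverse order. Each is pendant when it is deleted, so what remains is connected. Removing $e$ now leaves at most two components, each containing an end of $e$. One of them has at least $2^{i-1}-1$ collisions, and the claim follows by induction.

Thus whp every connected subgraph with at most $r_0$ edges has fewer than $2^{i_0}$ collisions. For a general $F$, cut an Euler tour of the doubled $F$ into walks of length at most $r_0$.

(c) We first show that whp, for all $o$ and $i$,

$$\sum_{v\text{ exactly $i$ generations below }o}\omega(o\to v)\le Ce^{-\alpha i}\log n,\tag{5}$$

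where $o\to v$ is the forest path. For $|w|\le k$, let

$$h(w)=z^{k-|w|}\sum_{|w'|=k-|w|}d_{w'}\|\Gamma_{ww'}\|^s/\|\Gamma_w\|^s .$$

Then $h=1$ on words of length $0$ or $k$. For $|w|<k$, we have $\sum_ld_l(\|\Gamma_{wl}\|/\|\Gamma_w\|)^sh(wl)=h(w)/z$.

Let $X_{o,i}=e^{\alpha i}\sum_v\omega(o\to v)\theta_vh(w(v))$, summed as in (5). Over time, $X_{o,i+1}$ grows by increments in $[0,C]$. The sum $\bar X$ of their conditional means is at most

$$(1+o(1))\,e^{(2s+2)\alpha}z^{-1}X_{o,i}\le e^{-\alpha}X_{o,i}.$$

For a small constant $u>0$, the process $\exp\{u(X_{o,i+1}-e^{\alpha/2}\bar X)\}$ is a supermartingale. Hence, with probability at least $1-n^{-3}$, the final values satisfy $X_{o,i+1}\le e^{-\alpha/2}X_{o,i}+C\log n$. A union bound and induction give $X_{o,i}\le C\log n$ for all $o,i$. If the factor $\theta_vh(w(v))$ is omitted at generation $i+1$, the conditional means sum to at most $CX_{o,i}$. The same inequality then gives (5).

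For $\xi\in\{1,\frac12\}$, let $\mathcal P_j(a,b)$ be the sum of $\omega(P)^\xi$ over paths of length $j$ from $a$ to $b$. Use the maximum row sum norm when $\xi=1$ and the spectral norm when $\xi=\frac12$. Let $\mathcal D_i(o,v)=\omega(o\to v)^\xi$ if $v$ is $i$ generations below $o$, and zero otherwise. Each column of $\mathcal D_i$ has at most one nonzero entry. So (5) bounds the norms of $\mathcal D_i$ and its transpose by $Ce^{-\alpha i/2}\log n$. The adjacency matrix of the collisions has norm at most $\log n$.

A path of length $j\le r_0$ consists of boundedly many forest paths joined by collisions, and each forest path goes up and then down. Summing over the possible lengths of these pieces gives $\|\mathcal P_j\|\le(\log n)^Ce^{-\alpha j/2}$. In particular, $\|\mathcal P_{r_0}\|\le\frac12$. Since $\mathcal P_{j+r_0}\le\mathcal P_j\mathcal P_{r_0}$ entrywise, $\|\sum_j\mathcal P_j\|\le\Lambda$. The two values of $\xi$ give (c).

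(d) The last revealed edge of a cycle is a collision joining the ends of an existing path. So the expected total weight of the cycles closed while (a) and (c) hold is at most $Cn_1\Lambda/n$. If (a) and (c) hold at the end, they hold at all earlier times. Markov's inequality gives (d). ∎

**The likelihood ratio.** Given the labels, the likelihood ratio at time $t$ is

$$\prod_{e=(a,b,l)\text{ revealed}}\big(1+\xi_e\,t_l(\ell_a,\ell_b)\big),\qquad\xi_e=\frac{A_e-p_e}{1-p_e}.$$

Decompose this function of the labels orthogonally as $\sum_{U\subseteq[n]}f_t(U)$, with $f_t(U)\in H^{\otimes U}$. The likelihood ratio of the transcript is $Z_t=f_t(\varnothing)$. Measure $f\in H^{\otimes U}$ by the time-dependent norm

$$|f|=\Big\|\Big(\bigotimes_{a\in U}\Sigma_a^{-1/2}\Big)f\Big\| .$$

When $e=(a,b,l)$ is about to be revealed, write $U'\sim U$ if $U\triangle U'\subseteq\{a,b\}\subseteq U\cup U'$. This relation is symmetric, and each set has at most four neighbors. Since $t_l\in H\otimes H$,

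$$f_{t+1}(U)=f_t(U)+\xi_e\,g(U),\qquad g(U)=\sum_{U'\sim U}\mathcal L_{UU'}f_t(U').\tag{6}$$

The linear maps $\mathcal L_{UU'}$ act only on the factors at $a$ and $b$. They therefore have norm at most $C$, whether the image is measured before or after $e$ is revealed.

Call $U'\to U$ a *slide* if $a\in U'$, $b\notin U'$ and $U=(U'\setminus\{a\})\cup\{b\}$. For a slide, $\mathcal L_{UU'}$ applies $T_l$ and moves the factor from $a$ to $b$. If $e$ turns out to be a forest edge, (4) bounds its norm by $\sqrt{\mu_e}$.

Put $q=\lceil\log^2n\rceil$ and $\kappa=q^3$. A *history* is a sequence $\varnothing=U_0,U_1,\dots,U_t$ in which each time $i$ is declared either *idle*, with $U_i=U_{i-1}$, or *active*, with $U_{i-1}\sim U_i$. Its weight is the product of the following factors.

| Slot revealed at time $i$ | Idle | Active |
|---|---|---|
| void | $1$ | $\kappa p_e$ |
| collision | $1$ | $\kappa$ |
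| forest edge | $\kappa$ if $b\in U_{i-1}$, otherwise $1$ | $e^\alpha\mu_e$ for a slide, otherwise $\kappa$ |

Define

$$M_t(U)=\sum_V\max\{\text{weight of a history ending at }U\text{ whose set of active void slots is }V\},$$

where an empty maximum is zero. We sum over void slots but only maximize over edges.

By (6) and induction, $M_t(U)=0$ implies $f_t(U)=0$. Also, $M_t(\varnothing)$ is nondecreasing in $t$.

**Lemma 7.** *With probability at least $1-2/n$, we have $|f_t(U)|\le n^{1/q}\sqrt{M_t(U)}$ for all $t$ and $U$.*

*Proof.* Let $y_t(U)=|f_t(U)|/\sqrt{M_t(U)}$, with $0/0=0$. Condition on the past and fix $U$. Abbreviate

$$y=y_t(U),\quad y'=y_{t+1}(U),\quad\bar y=\max_{U'\sim U}y_t(U'),\quad M=M_t(U),\quad\bar M=\max_{U'\sim U}M_t(U'),$$

and write $f=f_t(U)$, $g=g(U)$ and $p=p_e$. We claim that

$$\mathbb E\,y'^q\le y^q+n^{-4}\bar y^q.\tag{7}$$

Note that $|g|\le C\bar y\sqrt{\bar M}$. Call $U$ *exposed* if $b\in U$ and $b$ is undiscovered. The table gives three facts.

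1. If $A_e=0$, the norm is unchanged, $|\xi_e|\le2p$, and $M_{t+1}(U)\ge M+\kappa p\bar M$. Hence $y'\le y+C\bar y/\sqrt\kappa$.
2. If $A_e=1$ and $U$ is not exposed, the norm on $H^{\otimes U}$ is unchanged and $M_{t+1}(U)\ge\max\{M,\kappa\bar M\}$. Again $y'\le y+C\bar y/\sqrt\kappa$.
3. If $A_e=1$ and $U$ is exposed, every term of (6) other than a possible slide has the factor $\kappa$ in the table. Hence $y'\le e^{-\alpha/2}\bar y+C(y+\bar y)/\sqrt\kappa$, and so $y'^q\le n^{-4}\max\{y,\bar y\}^q$.

If $y\le\bar y/4$, these facts give $y'^q\le n^{-4}\bar y^q$ in every case, and (7) holds.

Assume now that $y>\bar y/4$. Put $x=\bar M/M$, $u=\kappa px$ and $v=|g|/|f|\le C\sqrt x$. On $\{A_e=0\}$,

$$(y'/y)^2\le(1+2pv)^2/(1+u).\tag{8}$$

*Case 1: $U$ is exposed.* By Cauchy–Schwarz, the right side of (8) is at most $1+4p^2v^2/u\le1+Cp/\kappa$. (It equals 1 if $x=0$.) So $y'^q\le(1+p/2)y^q$ on $\{A_e=0\}$. With fact 3,

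$$\mathbb E\,y'^q\le(1-p)(1+p/2)y^q+pn^{-4}(y^q+\bar y^q),$$

which gives (7).

*Case 2: $U$ is not exposed and $x\ge1/\kappa$.* Then $u\ge p$ and $(1+2pv)^2\le1+u/2$. So (8) is at most $1-p/4$, and $(y'/y)^q\le1-2p$ on $\{A_e=0\}$. On $\{A_e=1\}$, fact 2 gives $(y'/y)^q\le(1+C/\sqrt\kappa)^q\le2$. Thus $\mathbb E\,y'^q\le y^q$.

*Case 3: $U$ is not exposed and $x<1/\kappa$.* Then $v\le1/q$ and $u\le p$. Since $\mathbb E\xi_e=0$ and $\mathbb E\xi_e^2\le2p$, Taylor's formula gives

$$\mathbb E|f+\xi_eg|^q\le|f|^q(1+Cq^2px).$$

The denominator of $y'$ is never smaller than that of $y$. On $\{A_e=0\}$, its $q$th power is larger by a factor of at least $1+qu/2$, while $(1-p)|f+\xi_eg|^q\ge|f|^q/2$. Therefore

$$\mathbb E(y'/y)^q\le1+Cq^2px-q\kappa px/8\le1.$$

This proves (7).

Summing (7) over $U$ shows that $(1+4n^{-4})^{-t}\sum_Uy_t(U)^q$ is a nonnegative supermartingale. It starts at 1 and runs for at most $Ln^2$ steps. By the maximal inequality, $\sum_Uy_t(U)^q\le n$ for all $t$ with probability at least $1-2/n$. ∎

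**Lemma 8.** *On the event of Lemma 6, the final value of $M_t(\varnothing)$ is at most $1+n^{-c}$.*

*Proof. Step 1: from histories to subgraphs.* Take a history ending at $\varnothing$. Let $V$ be its active void slots and $F$ its active edges, and let $F$ contain $c_F$ collisions. No node lies in exactly one slot of $F\cup V$. Indeed, the first active slot at a node puts it into the current set, and only another active slot at that node can remove it.

The factors $\kappa$ arise at three kinds of times.

- Active void slots and active collisions. There are $|V|+c_F$ of these.
- Forest edges with $b\in U_{i-1}$. Such a $b$ was earlier the non-queried end of a slot in $V$, so there are at most $|V|$ of these.
- The other active forest edges that are not slides. Each increases the size of the current set.

Only the first two kinds can decrease this size, and by at most two each. So there are at most $3(2|V|+c_F)$ factors $\kappa$ in all. With $\kappa_1=(C\kappa)^6$, the weight of the history is at most

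$$(\kappa_1/n)^{|V|}\,\kappa_1^{c_F}\prod_{e\in F}e^\alpha\mu_e .$$

By Lemma 6(b), after enlarging $\Lambda$, each component $F'$ of $F$ contributes at most $\Lambda\hat\mu(F')$. A component that meets no slot of $V$ has minimum degree at least two, so it contains a cycle. By Lemma 6(d), it contributes at most $\Lambda n^{-c/s}\le1$ and can be discarded. In particular, $V=\varnothing$ contributes at most 1 to $M_t(\varnothing)$.

List the ends of the slots of $V$ that are discovered by the final time, with multiplicity, as $a=(a_1,\dots,a_m)$. Add them to $F$ as vertices. Each component now contains either at least two of the $m$ positions, or exactly one position and a cycle. Let $W(a)$ be the largest value of $\hat\mu(F)$ over subgraphs with this property, or zero if there is none. The weight of the history is at most $(\kappa_1/n)^{|V|}\Lambda^mW(a)$.

*Step 2: summing over discovered ends.* We show that

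$$\sum_{a_1,\dots,a_m}W(a)\le\big(C\Lambda\,n_1^{1-1/s}\sqrt m\big)^m.\tag{9}$$

Since $\hat\mu_e\le1$, we may take $F$ minimal. Each component with at least two positions is then a tree spanned by them. Each other component is a cycle with a path to its position.

In each tree choose two positions, and call the path between them its *spine*. The chosen pairs form a partial matching $\mathcal M$ of $[m]$. If it has $i$ pairs, there are at most $2^mm^i$ choices for it. Put $j=m-2i$.

The graph $F$ is built from the spines by treating the $j$ unmatched positions in order. For each, we optionally add a cycle, and then add a path from a vertex already present to that position. Such a *construction* determines both $F$ and $a$.

Let $\mathcal P(b,b')$ be the sum of $\omega(P)$ over paths from $b$ to $b'$, and let $v(F)$ be the number of vertices of $F$. Fix $\mathcal M$ and the nodes at the matched positions. For each unmatched position:

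- the optional cycle has total weight at most 2, by Lemma 6(d);
- the starting vertex is chosen among the vertices already present, whose number is at most the final $v(F)$;
- the path has total weight at most $\Lambda$, by Lemma 6(c).

Hence

$$\sum_{\rm constructions}\omega(F)\,v(F)^{-j}\le(2\Lambda)^j\prod_{\{x,x'\}\in\mathcal M}\mathcal P(a_x,a_{x'}).$$

Now $\hat\mu(F)^s=\omega(F)e^{-\alpha|F|}$. Also $v(F)\le|F|+m$, which gives $v(F)^je^{-\alpha|F|}\le C^mm^j$. Apply Hölder's inequality over the at most $n_1^j$ values of the unmatched positions. Their contribution to (9) is at most

$$n_1^{j(1-1/s)}\,(C\Lambda)^{m/s}\,m^{j/s}\prod_{\{x,x'\}\in\mathcal M}\mathcal P(a_x,a_{x'})^{1/s}.$$

For each matched pair, Hölder's inequality and the second part of Lemma 6(c) give

$$\sum_{b,b'}\mathcal P(b,b')^{1/s}\le n_1^{2(1-2/s)}\Big(\sum_P\omega(P)^{1/2}\Big)^{2/s}\le n_1^{2(1-1/s)}\Lambda^{2/s}.$$

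Since $s>2$, we have $i+j/s\le m/2$. Summing over $\mathcal M$ proves (9).

*Step 3: summing over $V$.* Let $|V|=y\ge1$. Each $V$ has $y!$ orderings, and a list of $y$ pairs has $L^y$ choices of layers.

Suppose $m'$ of the $2y$ ends are undiscovered. Every slot has a queried end, so $m'\le y$. Every undiscovered node that occurs does so at least twice. The number of such sequences of length $m'$ is at most

$$\min\Big\{n^{m'},\ \sum_{i\le m'/2}\binom ni i^{m'}\Big\}\le(Cnm')^{m'/2}.$$

Put $\delta=C\Lambda^2n_1^{1-1/s}/\sqrt n$. The choice of $s$ gives $\delta\le n^{-c}$. By (9),

$$M_t(\varnothing)-1\le\sum_{y\ge1}\frac{(L\kappa_1/n)^y}{y!}\sum_{m'\le y}\binom{2y}{m'}(2Cny)^{m'/2}\big(\delta\sqrt{2ny}\big)^{2y-m'}\le\sum_{y\ge1}(C\kappa_1\delta)^y .$$

As $\kappa_1$ is polylogarithmic, the lemma follows. ∎

We can now finish the proof. Since $n^{1/q}\to1$, Lemmas 6–8 show that $\max_tZ_t\le1+o(1)$ whp under $\mathbb P_0$.

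Fix $\varepsilon\in(0,1)$, and let $t_0$ be the first time that $Z_t>1+\varepsilon$. Each slot multiplies the likelihood ratio by at most a constant, so $Z_{t_0}\le C$. Hence

$$\mathbb P_1(t_0<\infty)=\mathbb E_0[Z_{t_0};\,t_0<\infty]\le C\,\mathbb P_0(t_0<\infty)\to0.$$

If $Z$ is the final likelihood ratio, the total variation distance is $\mathbb E_0(Z-1)_+\le\varepsilon+\mathbb P_1(t_0<\infty)$. All our bounds are uniform in the sampler, so we may average over its random bits and over $\theta$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.6. Proof of Theorem 3

Condition on $\theta$ and on the sampled set $S$, which we may take nonempty. Put $\varepsilon=\sqrt{|S|/n}\to0$. For independent labelings $\ell,\ell'$, the likelihood ratio $Z$ satisfies

$$\mathbb E_0Z^2=\mathbb E\prod_{e=(a,b,l)\text{ meeting }S}\Big(1+\frac{p_e}{1-p_e}\,t_l(\ell_a,\ell_b)\,t_l(\ell'_a,\ell'_b)\Big).$$

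Let $X$ and $X'$ be the sums of $\theta_a\phi(\ell_a)\otimes\phi(\ell'_a)$ over $S$ and over its complement. Using $1+x\le e^x$, the product is at most

$$\exp\Big\{\frac Cn\big(\|X\|^2+\|X\|\|X'\|+|S|\big)\Big\}\le\exp\Big\{C\varepsilon\Big(\frac{\|X\|^2}{|S|}+\frac{\|X'\|^2}n+1\Big)\Big\}.$$

The summands of $X$ and $X'$ are independent, bounded and centered. By Hoeffding's inequality, $\|X\|^2/|S|$ and $\|X'\|^2/n$ have uniformly exponential tails. So $\mathbb E_0Z^2\to1$, and hence $\mathbb E_0|Z-1|\to0$. ∎

## References

[1] H. Qing, Community detection by spectral methods in multi-layer networks, arXiv:2403.12540.

[2] S. Paul, Y. Chen, Spectral and matrix factorization methods for consistent community detection in multi-layer networks, Ann. Statist. 48 (2020).

[3] J. Lei, K. Z. Lin, Bias-adjusted spectral clustering in multi-layer stochastic block models, J. Amer. Statist. Assoc. 118 (2023).

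[4] J. Lei, A. R. Zhang, Z. Zhu, Computational and statistical thresholds in multi-layer stochastic block models, arXiv:2311.07773.

[5] S. Gong, D. Huang, Z. Li, Fundamental limits of community detection in contextual multi-layer stochastic block models, arXiv:2602.08173.

[6] J. Deng et al., Subsampling spectral clustering for stochastic block models in large-scale networks, Comput. Statist. Data Anal. 189 (2024).

[7] O. Goldreich, D. Ron, On testing expansion in bounded-degree graphs, ECCC TR00-020 (2000).

[8] A. Czumaj, P. Peng, C. Sohler, Testing cluster structure of graphs, STOC 2015.

[9] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres, Testing graph clusterability: algorithms and lower bounds, FOCS 2018, arXiv:1808.04807.

[10] M. Kapralov, E. Kochetkova, W. Wrzos-Kaminska, Spectral clustering in birthday paradox time, arXiv:2601.05883.

[11] S.-Y. Yun, A. Proutière, Community detection via random and adaptive sampling, COLT 2014, arXiv:1402.3072.

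[12] S. Basu, M. Mukherjee, L. Oettershagen, S. Thejaswi, Query-limited community recovery in stochastic block models, arXiv:2606.02055.

[13] E. Mossel, J. Neeman, A. Sly, Reconstruction and estimation in the planted partition model, Probab. Theory Related Fields 162 (2015).

[14] C. Bordenave, M. Lelarge, L. Massoulié, Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs, Ann. Probab. 46 (2018).

[15] V. Yu. Protasov, The generalized joint spectral radius. A geometric approach, Izv. Math. 61 (1997).

[16] H. Kesten, B. P. Stigum, Additional limit theorems for indecomposable multidimensional Galton–Watson processes, Ann. Math. Statist. 37 (1966).

[17] J. T. Chang, Full reconstruction of Markov models on evolutionary trees: identifiability and consistency, Math. Biosci. 137 (1996).

[18] E. Mossel, S. Roch, Learning nonsingular phylogenies and hidden Markov models, Ann. Appl. Probab. 16 (2006).

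[19] V. H. de la Peña, T. L. Lai, Q.-M. Shao, Self-Normalized Processes, Springer, 2009.

[20] N. Kahale, Eigenvalues and expansion of regular graphs, J. ACM 42 (1995).

[21] J.-T. Hsieh, T. McKenzie, S. Mohanty, P. Paredes, Explicit two-sided unique-neighbor expanders, STOC 2024.
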